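# Worst-case escape efficiency of SGD on a finite dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a quadratic minimum can hold mini-batch stochastic gradient descent (SGD) when the noise covariance equals the Hessian $H$. Gaussian noise models predict an exponential exit time governed by the top eigenvalue of $H$. Ibayashi and Imaizumi left open how far such results extend to the original algorithm. We show that $N$ examples provide a second escape route, in which a few examples recur in consecutive batches. If $H$ has a broad spectrum and the sample Hessians are bounded by a multiple of $H$, this route beats the Gaussian prediction on every dataset. Random datasets attain our bound, including its leading constant. For small batches, the logarithm of their exit time is asymptotic to $(B/\eta)\sqrt{2\Delta L}\,\ln N/\|H\|_F$, where $B$ is the batch size, $\eta$ the learning rate and $\Delta L$ the depth. For additive noise we also find the order of the largest possible exponent as an explicit function of the spectrum, $B$ and $N$. In this formula the top eigenvalue is replaced by the $\lceil 2\Delta L\rceil$-th.

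**Keywords:** Stochastic gradient descent · Flat minima · Exit time · Large deviations

## 1 Introduction

SGD tends to end its training in flat minima. A widely used explanation is that its noise drives it out of sharp minima much sooner. To make this explanation quantitative, one needs to know which feature of a minimum sets the exit time.

Ibayashi and Imaizumi (2021) study a quadratic minimum at which the gradient covariance equals the Hessian. They replace the mini-batch noise by Gaussian noise and obtain an exit time that is exponential in $B/\eta$, with a rate set by the depth and the top eigenvalue $\lambda_1$. They motivate the replacement by the central limit theorem and name its quantitative validation as an open problem.

It is now known that the exponent of the original SGD depends on the whole law of the noise, through a variational problem (Azizian et al., 2024, 2025). So the Gaussian value cannot hold for all data. One might still expect it to hold for well-behaved data, such as sample gradients drawn from a Gaussian distribution.

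We show that even this fails when the spectrum is broad. Each sample gradient then has components along many curved directions, and meeting the same example repeatedly raises the loss in all of them at once. Each repetition costs only about $\ln N$ in log-probability. We bound the exit time by this route on every dataset, and we prove that random datasets have no better route. For small batches,

$$\text{Theorem 3 (informal):}\qquad \text{Exit time}\approx\exp\Big[\frac B\eta\,\frac{\sqrt{2\Delta L}\,\ln N}{\|H\|_F}\Big].$$

We then treat general spectra and batch sizes. With $k=\lceil2\Delta L\rceil$,

$$\text{Theorem 4 (informal):}\qquad \text{Longest possible exit time}=\exp\Big[\Theta\Big(\frac{B}{\eta\,\lambda_{\rm eff}}\Big)\Big],$$

$$\lambda_{\rm eff}:=\lambda_k+\frac1{B\ln N}\max_{1\le j\le B^2}\Big(j\sum_{l\ge j+k-1}\lambda_l^2\Big)^{1/2}.\tag{1}$$

Thus the Gaussian law gives the right worst-case order exactly when $\lambda_{\rm eff}$ is comparable to $\lambda_1$.

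Section 2 sets up the problem, and Section 3 reduces it to a control problem. Section 4 contains the main results. Section 5 gives examples, including two that show why our hypotheses are needed. Sections 6 and 7 discuss earlier work.

## 2 Problem Formulation

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathrm{KL}(\cdot\|\cdot)$ is relative entropy. For a probability vector $p$ on $[N]=\{1,\dots,N\}$, we write $\mathrm{KL}(p)=\sum_ip_i\ln(Np_i)$. The all-ones vector is $\mathbf 1$.

### 2.1 Stochastic Gradient Descent

Let $L=\frac1N\sum_{i=1}^N\ell_i$, with continuously differentiable sample losses $\ell_i$ on $\mathbb R^d$. We study the original algorithm

$$\theta_{n+1}=\theta_n-\frac\eta B\sum_{i\in\mathcal B_n}\nabla\ell_i(\theta_n).$$

The batches $\mathcal B_n$ are independent, with the uniform law $U$ on subsets of $[N]$ of size $B<N$. Section 5 covers sampling with replacement. We denote by $C(\theta)$ the covariance of $\nabla\ell_i(\theta)$ for a uniform index $i$.

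### 2.2 Mean Exit Time

Let the minimum be at $0$, and let $D$ be a neighborhood of it.

**Definition 1 (Escape exponents).** Let $\nu=\min\{n\eta:\theta_n\notin D\}$. For $\theta_0=0$, put

$$V^-=\liminf_{\eta\to0}\eta\ln\mathbb E[\nu],\qquad V^+=\limsup_{\eta\to0}\eta\ln\mathbb E[\nu].$$

Escape efficiency is $1/\mathbb E[\nu]$, so the worst case is the largest exponent. The limit $\eta\to0$ is always taken with the dataset fixed.

### 2.3 Setting and Basic Assumptions

**Assumption 1 (Quadratic minimum).** $H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. On $D=\{\theta:\frac12\theta^\top H\theta<\Delta L\}$ we have $L(\theta)=L(0)+\frac12\theta^\top H\theta$.

**Assumption 2 (Hessian covariance).** $C(0)=H$.

A *dataset* is a family $\ell_1,\dots,\ell_N$ satisfying both assumptions. They force $d<N$. Put

$$R=\sqrt{2\Delta L},\qquad u=H^{1/2}\theta,\qquad z_i(u)=H^{-1/2}\big(\nabla L(\theta)-\nabla\ell_i(\theta)\big),\qquad z_i=z_i(0).$$

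Then $D=\{\|u\|<R\}$, and

$$u_{n+1}=(I-\eta H)u_n+\frac{\eta}BH\sum_{i\in\mathcal B_n}z_i(u_n),\qquad\sum_iz_i(u)=0,\qquad\frac1N\sum_iz_iz_i^\top=I.\tag{2}$$

**Definition 2 (Noise variation).** Let $\omega=\max_i\sup_{u\in D}\|z_i(u)-z_i\|$. A dataset is *additive* if $\omega=0$.

If $-cH\preceq\nabla^2\ell_i-H\preceq cH$ on $D$, then $\omega\le cR$. Additive datasets have $C(\theta)=H$ throughout $D$, so they satisfy the covariance assumption of Ibayashi and Imaizumi exactly. Conversely, quadratic sample losses with $C\equiv H$ on $D$ are additive, because the quadratic part of $\sum_i\|z_i(u)\|^2$ must vanish. Outside $D$ we set $z_i(u)=z_i$, which does not affect $\nu$.

An additive dataset is an $N\times d$ matrix $Z$ with rows $z_i$, such that $Z^\top\mathbf 1=0$ and $Z^\top Z=NI$. The *random dataset* is $Z=\sqrt N\,W$, where the columns of $W$ form a uniformly random orthonormal $d$-frame in $\mathbf 1^\perp$.

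**Remark 1 (The Gaussian benchmark).** Replace the batch average in (2) by a Gaussian vector of covariance $I/B$. The covariance of $u_n$ then increases to $\frac\eta BH(2I-\eta H)^{-1}$, and the exponent has the classical value

$$V_G=\frac{BR^2}{\lambda_1}=\frac{2B\Delta L}{\lambda_1}.$$

Ibayashi and Imaizumi state the power $\lambda_1^{-1/2}$. It comes from the weight $C^{-1/2}$ in their action functional, where the Freidlin–Wentzell functional has $C^{-1}$. The recursion depends on $\eta$ and $H$ only through $\eta H$, so the exponent must be homogeneous of degree $-1$ in $H$. We therefore compare with $V_G$.

## 3 Large Deviation Theory for SGD

In this section the dataset is additive. We write $\bar z(\mathcal B)=\frac1B\sum_{i\in\mathcal B}z_i$. A *schedule* is a family $Q=(Q_t)_{t\ge0}$ of laws on batches that is piecewise constant, has finitely many pieces, and equals $U$ for large $t$. The variable $t$ is the time remaining before the exit.

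**Definition 3 (Steepness and reach).** The steepness and the endpoint of a schedule are

$$S(Q)=\int_0^\infty\mathrm{KL}(Q_t\|U)\,dt,\qquad u(Q)=\int_0^\infty He^{-Ht}\,\mathbb E_{Q_t}[\bar z]\,dt.$$

The reach with budget $v>0$ is $\rho(v)=\sup\{\|u(Q)\|:S(Q)\le v\}$.

**Theorem 1 (Exit time and reach).** (a) If $\rho(v)<R$, then $V^-\ge v$. (b) If $\rho(v)>R$, then $V^+\le v$.

This is the standard large deviation description of an exit problem, in relative entropy form (Freidlin and Wentzell, 2012; Dupuis and Ellis, 1997). Appendix A has a short proof. Our task is to estimate $\rho$ uniformly in the dimension and in the data.

## 4 Mean Exit Time Analysis

We first introduce the cost of repetition and estimate the reach. We then state and prove the main results.

### 4.1 Computation of the Reach

Keeping example $i$ in every batch for time $T$ moves the iterate by about $(I-e^{-HT})z_i/B$. The mean square of this displacement over $i$ is $F(T)/B^2$, where

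$$F(T)=\sum_{j=1}^d(1-e^{-\lambda_jT})^2.$$

**Definition 4 (Repetition time).** A finite family of durations $T_l>0$ has *total* $\sum_lT_l$ and *gain* $\sum_lF(T_l)$. Let $F^*(T)$ be the supremum of the gain over families of total at most $T$. Let $\mathcal T(m)$ be the infimum of the total over families of gain at least $m$.

These functions depend only on the spectrum.

**Lemma 1.**

(a) $\mathcal T$ is nondecreasing and subadditive. For $0<c\le1$, we have $F^*(cT)\ge c^2F^*(T)$ and $\mathcal T(c^2m)\le c\,\mathcal T(m)$.

(b) For $0<x<1$, we have $F^*(x\mathcal T(m))\le(1-(1-x)^2)\,m$.

(c) A family of total at most $(B\ln2)/\lambda_1$ can be replaced by one with at most $B$ members, the same total and no smaller gain.

(d) For $m\ge1$, let $g(m)=\max_{1\le j\le m}(j\sum_{l\ge j}\lambda_l^2)^{1/2}$. Then $\frac m{2g(m)}\le\mathcal T(m)\le\frac{4m}{g(m)}$.

(e) If $y=\lambda_1\sqrt m/\|H\|_F<1$, then $y\le\lambda_1\mathcal T(m)\le-\ln(1-y)$.

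The next lemma is the core of our lower bounds. It bounds all schedules at once, including those chosen with full knowledge of the data.

**Lemma 2 (Reach of a random dataset).** Let $Z=\sqrt N\,W$, where $W$ is a uniform orthonormal $d$-frame in a subspace of $\mathbf 1^\perp$ of dimension $N'\ge d$. Suppose $\lambda\ge\lambda_1$, $1\le M<N$ and $\operatorname{tr}H\le\lambda M$. For $v>0$, put $T=v/\ln(N/M)$. Then for every $0<\varepsilon\le1/4$,

$$\mathbb E\,\rho(v)\le\frac{\sqrt{N(N'+d+1)}}{N'}\left[C\sqrt{\frac{\lambda v}B}+\frac{\sqrt{F^*(T)}}{(1-2\varepsilon)B}+C\,\frac{\lambda T}B\sqrt{\frac{\ln(N/\varepsilon)}\varepsilon}\,\right],$$

where $C$ is an absolute constant.

The first term has the order of the Gaussian reach. The second is the reach of repetition, with the sharp constant. The third is negligible in our applications.

There is also a route, open on every additive dataset, that uses only the top eigendirections.

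**Lemma 3.** Fix $R$ and an integer $k>R^2$. Let $N\to\infty$ with $d\ge k$ and $B=o(\sqrt N)$. For large $N$, every additive dataset has $V^+\le C_{k,R}\,B/\lambda_k$.

The three lemmas are proved in Appendices B–D.

### 4.2 Main Results

**Every dataset.** The first result holds at a fixed learning rate and needs no tail condition on the noise.

**Theorem 2 (Escape by repetition).** Let $\eta\le1/\lambda_1$. Let $T_1,\dots,T_q$ be positive integer multiples of $\eta$, with $q\le B$ and total $T$. Suppose that a dataset satisfies

$$\Big(1-\frac BN\Big)^{3/2}\Big(\sum_{l=1}^qF(T_l)\Big)^{1/2}\ \ge\ BR+\omega\lambda_1T+(1+\omega)\sqrt{B\eta\lambda_1}.\tag{3}$$

Then, from every starting point in $D$,

$$\mathbb E[\nu]\le2T\,(eN/B)^{T/\eta}.$$

*Proof.* Let $n=\max_lT_l/\eta$. Number the first $n$ steps backwards by $s=0,\dots,n-1$. The batch average of step $s$ enters $u_n$ through the matrix $K_s=\eta H(I-\eta H)^s$.

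Fix distinct indices $i_1,\dots,i_q$. Let $J_s=\{i_l:s\eta<T_l\}$ and $q_s=|J_s|$, so that $\sum_sq_s=T/\eta$. Let $\mathcal A$ be the event that, for every $s$, the batch of step $s$ contains $J_s$. Since $B(B-1)\cdots(B-j+1)\ge(B/e)^j$ for $j\le B$,

$$\mathbb P(\mathcal A)\ge(B/(eN))^{T/\eta}.$$

Given $\mathcal A$, the batches are independent. Batch $s$ consists of $J_s$ and a uniform subset of the remaining indices. For real numbers $y_i$ with sum zero, its average $\bar y$ therefore satisfies

$$\mathbb E\bar y=\gamma_s\sum_{i\in J_s}y_i,\qquad\operatorname{Var}\bar y\le\frac{B-q_s}{B^2(N-q_s)}\sum_iy_i^2\le\frac1{BN}\sum_iy_i^2,\tag{4}$$

where $\gamma_s=\frac{N-B}{B(N-q_s)}$ lies between $\frac{1-B/N}B$ and $\frac1B$. Hence, given $\mathcal A$,

$$u_n=x+\sum_lA_lz_{i_l}+\Delta+\Xi,\qquad x=(I-\eta H)^nu_0,\qquad A_l=\sum_{s<T_l/\eta}\gamma_sK_s.$$

Here $\Xi$ is a sum of martingale differences, and $\Delta$ collects the conditional means of the terms $z_i(u)-z_i$. We have

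$$\|\Delta\|\le\sum_s\|K_s\|\,q_s\omega/B\le\omega\lambda_1T/B.$$

For a fixed unit vector $w$, (2) and (4) give

$$\operatorname{Var}\langle w,\Xi\rangle\le\frac{(1+\omega)^2}B\sum_s\|K_sw\|^2\le\frac{(1+\omega)^2\eta\lambda_1}B=:\sigma^2.$$

We now choose the indices. The matrices $A_l$ are diagonal, and $A_l\succeq\frac{1-B/N}B(I-e^{-HT_l})$. For uniformly random distinct indices, $\mathbb Ez_{i_l}=0$ and $\mathbb Ez_{i_l}z_{i_l}^\top=I$, while $\mathbb Ez_{i_l}z_{i_{l'}}^\top=-I/(N-1)$ for $l\ne l'$. Thus

$$\mathbb E\Big\|x+\sum_lA_lz_{i_l}\Big\|^2\ge\Big(1-\frac{q-1}{N-1}\Big)\sum_l\operatorname{tr}A_l^2\ge\frac{(1-B/N)^3}{B^2}\sum_lF(T_l).$$

Fix indices that achieve at least this value, and let $w$ be the direction of $x+\sum_lA_lz_{i_l}$. By (3), $\langle w,u_n\rangle\ge R+\sigma+\langle w,\Xi\rangle$. By Cantelli's inequality, this is at least $R$ with conditional probability at least $1/2$.

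So from any point of $D$, SGD exits within $n$ steps with probability at least $\frac12(B/(eN))^{T/\eta}$. The Markov property and $n\eta\le T$ finish the proof. ∎

**The exact exponent.** Theorem 2 suggests the exponent

$$V_{\rm rep}:=\mathcal T(2B^2\Delta L)\,\ln N.$$

In the next two theorems, $\Delta L$ is fixed and $N\to\infty$, while $d$, $H$ and $B$ may depend on $N$.

**Theorem 3 (Repetition is optimal).** Suppose $r:=\operatorname{tr}H/\lambda_1=N^{o(1)}$ and $V_{\rm rep}=o(V_G)$.

(a) Uniformly over datasets with $\omega=O(1)$, we have $V^+\le(1+o(1))V_{\rm rep}$.

(b) For the random dataset, $V^-/V_{\rm rep}$ and $V^+/V_{\rm rep}$ tend to $1$ in probability.

If $B+\ln N=o(\|H\|_F/\lambda_1)$, then the hypothesis $V_{\rm rep}=o(V_G)$ holds, and

$$V_{\rm rep}=(1+o(1))\,\frac{B\sqrt{2\Delta L}\,\ln N}{\|H\|_F}.$$

*Proof.* The last statement follows from Lemma 1(e). Put $m=B^2R^2$. The hypothesis $V_{\rm rep}=o(V_G)$ says that

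$$\lambda_1\mathcal T(m)=o(B/\ln N).\tag{5}$$

Since $F(T)\le T\operatorname{tr}H$, we have $m\le\mathcal T(m)\operatorname{tr}H$. With (5), this gives $B=o(r)$, so $B/N\to0$.

(a) Fix $0<\xi<1$. By Lemma 1(a), some family has gain at least $(1+\xi^2)m$ and total $T\le(1+2\xi)\mathcal T(m)$. By (5) and Lemma 1(c), we may assume that it has at most $B$ members. Also $\omega\lambda_1T=o(B)$.

Round the durations up to multiples of $\eta$. For large $N$, condition (3) then holds for all small $\eta$. Hence $V^+\le(1+2\xi)\mathcal T(m)\ln(eN)$.

(b) Fix $0<\delta<1$, and put

$$T_0=(1-\delta)\mathcal T(m),\qquad v=T_0\ln N,\qquad X=\sqrt{F^*(T_0)}/B.$$

Lemma 1(b) gives $X\le R\sqrt{1-\delta^2}$.

We first show that $\mathbb E\rho(v)\le X+o(1)$. Split the coordinates into the blocks $j\le\sqrt N$ and $j>\sqrt N$, the second of which may be empty. The reach is at most the sum of the reaches of the blocks. The columns of each block form a uniform frame, so we can apply Lemma 2 to each block with

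$$N'=N-1,\qquad\lambda=\lambda_1,\qquad M=r,\qquad\varepsilon=(\ln N)^{-1/2}.$$

Then $T=(1+o(1))T_0$, and the first and third terms in Lemma 2 are $o(1)$ by (5).

- For the first block, the prefactor is $1+o(1)$. The middle term is at most $(1+o(1))X$ by Lemma 1(a).
- For the second block, the prefactor is bounded. Since $\lambda_j\le\operatorname{tr}H/j$, any family of total at most $T$ has gain at most $T^2\sum_{j>\sqrt N}\lambda_j^2\le(\lambda_1T)^2r^2/\sqrt N=o(B^2)$.

Together these give $\mathbb E\rho(v)\le X+o(1)$.

Next fix $0<\xi<1$. By Lemma 1(a) and (c), some family with at most $B$ members has total at most $(1-\xi)T_0$ and gain at least $(1-\xi)^3F^*(T_0)$. Apply Theorem 2 to the ball of radius $(1-\xi)^2X$. For large $N$, every additive dataset leaves this ball with exponent at most $(1-\xi)T_0\ln(eN)<v$. By Theorem 1(a), every additive dataset therefore has $\rho(v)\ge(1-\xi)^2X$.

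Markov's inequality for the nonnegative variable $\rho(v)-(1-\xi)^2X$ now gives

$$\mathbb P(\rho(v)\ge R)\le\frac{2\xi R+o(1)}{R(1-\sqrt{1-\delta^2})}.$$

As $\xi$ is arbitrary, this probability tends to zero. By Theorem 1(a), $V^-\ge(1-\delta)V_{\rm rep}$ with probability tending to one. Part (a) gives the matching upper bound. ∎

**General spectra.** The last result does not require either route to dominate.

**Theorem 4 (Slowest possible escape).** Fix $0<a<1$ and $\Delta L>0$ with $2\Delta L\notin\mathbb Z$. Let $k=\lceil2\Delta L\rceil$. Suppose

$$k\le d<N,\qquad B=o(\sqrt N),\qquad\sum_{j\ge k}\lambda_j\le N^a\lambda_k.$$

There are constants $c,C>0$, depending only on $a$ and $\Delta L$, such that for large $N$ and with $\lambda_{\rm eff}$ as in (1):

(a) every additive dataset has $V^+\le CB/\lambda_{\rm eff}$;

(b) some additive dataset has $V^-\ge cB/\lambda_{\rm eff}$.

*Proof.* For additive data, the coordinates $k,\dots,d$ of (2) follow SGD for the Hessian $H'=\mathrm{diag}(\lambda_k,\dots,\lambda_d)$. Primes will refer to this subsystem. By Lemma 1(d), $B/\lambda_{\rm eff}$ is within absolute constant factors of

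$$v_0:=\min\{B/\lambda_k,\ \mathcal T'(B^2)\ln N\}.$$

(a) Lemma 3 gives $V^+\le CB/\lambda_k$. Let $t_0=\mathcal T'(2B^2R^2)$. By Lemma 1(a), $t_0\le\lceil2R^2\rceil\mathcal T'(B^2)$.

If $\lambda_kt_0\ge B\ln2$, then $B/\lambda_k\le C\,\mathcal T'(B^2)$ and we are done. Otherwise, apply Lemma 1(c) and Theorem 2 to the subsystem, whose exit forces the exit of the full system. This gives $V^+\le t_0\ln(eN)$. In both cases $V^+\le Cv_0$.

(b) We make the first $k-1$ coordinates of the noise almost two-valued. Assign the vectors of $\{\pm1\}^{k-1}$ to the $N$ examples cyclically. Their mean is $O(1/N)$ and their covariance is $I+O(1/N)$. After centering and whitening, they give $k-1$ columns of $Z$ with entries at most $1+o(1)$ in absolute value.

For the other columns, take $\sqrt N$ times a uniform frame orthogonal to $\mathbf 1$ and to the first $k-1$ columns. That subspace has dimension $N'=N-k\ge d-k+1$.

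For $\eta\le1/\lambda_1$, each coordinate in (2) is updated by a convex combination. So the first $k-1$ coordinates never exceed $1+o(1)$ in absolute value. For large $N$, an exit therefore requires the subsystem to reach the radius

$$R'=\sqrt{(R^2-k+1)/2}>0.$$

Apply Lemma 2 to the subsystem with $\lambda=\lambda_k$, $M=N^a$, $\varepsilon=1/4$ and $v=c_0v_0$, where $c_0<1-a$. The prefactor is bounded, and

$$\frac{\lambda_kv}B\le c_0,\qquad T\le\frac{c_0}{1-a}\,\mathcal T'(B^2),\qquad\frac{\lambda_kT}B\le\frac1{\ln N}.$$

With Lemma 1(b), we obtain $\mathbb E\rho'(v)\le C\sqrt{c_0/(1-a)}+o(1)$. This is less than $R'$ if $c_0$ is small and $N$ is large. Some frame then has $\rho'(v)<R'$, and Theorem 1(a) gives $V^-\ge c_0v_0$. ∎

## 5 Examples

**Three regimes of the batch size.** Let $H=\lambda I_d$ with $\ln^2N\le d\le N^a$. Let $\Delta L<1/2$ and $B=o(\sqrt N)$. Then $g(B^2)$ is of order $\lambda\min\{B\sqrt d,d\}$, and Theorem 4 gives Table 1.

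| Batch size | Order of the largest exponent |
|---|---|
| $B\le\sqrt d$ | $B\ln N/(\lambda\sqrt d)$ |
| $\sqrt d\le B\le d/\ln N$ | $B^2\ln N/(\lambda d)$ |
| $B\ge d/\ln N$ | $B/\lambda$ |

*Table 1: Worst case over additive datasets for a flat spectrum. The Gaussian order is $B/\lambda$ throughout.*

No additive dataset reaches the Gaussian order until $B$ is of order $d/\ln N$. In the middle regime, the logarithm of the longest exit time scales as $B^2/\eta$, so it is not a function of $B/\eta$. For bounded $B$, the Gaussian order requires $N\ge\exp(c\sqrt d)$ examples.

**The top eigenvalue can rank minima wrongly.** Fix $B$ and $\Delta L<1/2$, and let $N=d^2$. Compare the one-dimensional Hessian $1$ with the Hessian $d^{-1/4}I_d$. Their Gaussian exponents have orders $1$ and $d^{1/4}$, so the second minimum appears far more stable. Their largest exponents over additive datasets have orders $1$ and $d^{-1/4}\ln d$.

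**Sampling with replacement.** Suppose the data are additive and each batch consists of $B$ independent indices. Theorem 1 holds with the same proof for laws on $[N]^B$. Such a law with average marginal $p$ has relative entropy at least $B\,\mathrm{KL}(p)$, with equality for $p^{\otimes B}$. So the reach with budget $v$ equals the single-sample reach with budget $v/B$.

Our conclusions for $B=1$ then hold for every $B$, with the exponents multiplied by $B$. For $\Delta L<1/2$, the effective sharpness is $\lambda_1+\|H\|_F/\ln N$. When the second term dominates, no batch size restores the Gaussian law.

**Why the hypotheses are needed.** Let $d=1$. Let $y\in\mathbb R^N$ have one entry $-\sqrt{N-1}$ and all other entries $1/\sqrt{N-1}$.

First take $z_i=y_i$. If $B>\sqrt N/R$, every batch average is less than $R$ in absolute value, and SGD with $\eta\le1/\lambda_1$ never exits. So the scale $\sqrt N$ in Theorem 4 cannot be raised.

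Next choose $y'$ orthogonal to $\mathbf 1$ and $y$, with $\|y'\|^2=N$. Put

$$z_i(u)=y_i\sin(\pi u/R)+y_i'\cos(\pi u/R).$$

These functions come from smooth sample losses with $C\equiv H$ on $D$. Suppose $N>1+4/R^2$. Then $z_i(R/2)<R/2$ and $z_i(-R/2)>-R/2$ for all $i$. For small $\eta$, every update map is increasing and so preserves $[-R/2,R/2]$. SGD never exits. A quadratic loss with Hessian covariance therefore gives no finite bound on the exit time without some control of the noise variation.

## 6 Comparison with Existing Escape Analyses

| Study | Noise | Conclusion |
|---|---|---|
| Zhu et al. (2019) | Gaussian | Short-time loss growth proportional to $\operatorname{tr}H^2$ |
| Xie et al. (2021) | Gaussian | Exponent of order $B\Delta L$ over a curvature along the escape path |
| Ibayashi and Imaizumi (2021) | Gaussian | Exponent set by $\lambda_1$ (see Remark 1) |
| Azizian et al. (2025) | A given sub-Gaussian law | Variational formula for the exponent |
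| Theorem 3 | Mini-batch | Exact worst-case and typical exponent $V_{\rm rep}$ when $V_{\rm rep}\ll V_G$ |
| Theorem 4 | Mini-batch, additive | Worst-case exponent of order $B/\lambda_{\rm eff}$ |

*Table 2: Results on escape from a minimum.*

**Comparison on exit time.** The closest work is that of Azizian et al. (2024, 2025). They characterize long-run behavior and hitting times on general non-convex landscapes, through the cumulant generating function of a given noise law. Our landscape is much simpler. What we add is the solution of the extremal problem over all noise laws that $N$ examples can produce, with its dependence on the spectrum and the batch size.

**Failure of the Gaussian model.** Li (2026) constructs finite datasets showing that mean and covariance do not determine exits. Such examples leave open whether the Gaussian model is right for favorable data. In the regime of Theorem 3, it overestimates the exponent by an unbounded factor on every dataset with bounded $\omega$.

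**Effect of sharpness.** The Frobenius norm also appears in Zhu et al. (2019), and in the linear stability condition $\|H\|_F=O(\sqrt B/\eta)$ of Wu et al. (2022). Those results concern second moments. Here the norm governs a rare event at a stable minimum, as $\eta\to0$.

**Scope.** The leading constant in Theorem 3 needs $\operatorname{tr}H/\lambda_1=N^{o(1)}$. When this ratio is polynomial in $N$, Theorem 4 gives only the order. The asymptotic results do not cover high-dimensional least squares, where the sample Hessians have rank one and $\omega$ grows with the dimension.

## 7 Related Work

**Other escape mechanisms.** Heavy-tailed noise produces exits by single jumps (Nguyen et al., 2019). Noise proportional to the loss produces power laws (Mori et al., 2022). Gess and Heydecker (2026) use large deviations to study loss spikes. Repetition needs neither heavy tails nor multiplicative noise. For the exit problem of Gaussian autoregressions, see Koski et al. (2018).

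**Probabilistic tools.** The proof of Lemma 2 uses Chevet's inequality and Gaussian concentration (Vershynin, 2018). It also uses the convex comparison between uniform frames and Gaussian matrices (Tropp, 2012). Splitting weights into a spread part and a peaked part is a familiar device for random matrices with independent rows; see, for example, Adamczak et al. (2010). We apply it to time-dependent weights under an entropy budget.

## 8 Conclusion

We determined the slowest escape that a finite dataset allows at a quadratic minimum with Hessian covariance. The Gaussian law based on the top eigenvalue has two limits. For a broad spectrum, repeated examples give a faster exit, and random data show that the resulting bound is exact. For a deep minimum, bounded noise can exhaust the sharpest directions, and a lower eigenvalue takes over. For additive noise, formula (1) shows that these two effects account for the worst case up to constants.

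## A Proof of Theorem 1

(a) Choose $R'$ with $\rho(v)<R'<R$. Choose a finite set $\mathcal N$ of unit vectors such that $\|u\|\ge R$ implies $\langle w,u\rangle\ge R'$ for some $w\in\mathcal N$. Run (2) without stopping, so that

$$u_n=\sum_{s<n}\eta H(I-\eta H)^s\,\bar z(\mathcal B_{n-1-s}).$$

Suppose the event $\{\langle w,u_n\rangle\ge R'\}$ has probability $\pi>0$. For $t<n\eta$, let $Q_t$ be the law of $\mathcal B_{n-1-\lfloor t/\eta\rfloor}$ conditioned on this event. For $t\ge n\eta$, let $Q_t=U$. Relative entropy with respect to a product measure is superadditive, so $S(Q)\le\eta\ln(1/\pi)$. Moreover,

$$\langle w,u(Q)\rangle\ge R'-\max_i\|z_i\|\int_0^\infty\big\|H(I-\eta H)^{\lfloor t/\eta\rfloor}-He^{-Ht}\big\|\,dt.$$

The integral tends to zero with $\eta$, by dominated convergence. So for small $\eta$ we have $\|u(Q)\|>\rho(v)$, and hence $\pi\le e^{-v/\eta}$, uniformly in $n$ and $w$.

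A union bound gives $\mathbb P(\nu\le n\eta)\le n|\mathcal N|e^{-v/\eta}$. For $n=\lfloor e^{v/\eta}/(2|\mathcal N|)\rfloor$ this yields $\mathbb E[\nu]\ge n\eta/2$. Thus $V^-\ge v$.

(b) Take $Q$ with $S(Q)\le v$ and $\|u(Q)\|>R$. Choose $T$ such that $Q_t=U$ for $t\ge T$ and $Re^{-\lambda_dT}<\|u(Q)\|-R$. Let $n=\lceil T/\eta\rceil$. Consider the modified law under which the batches are independent and $\mathcal B_{n-1-s}$ has law $Q_{s\eta}$. Its relative entropy with respect to the original law is at most $(v+o(1))/\eta$.

Under the modified law, from any start in $D$, the mean of $u_n$ is within $Re^{-\lambda_dT}+o(1)$ of $u(Q)$. Its variance is $O(\eta)$. So the event $\{u_n\notin D\}$ has modified probability $1-o(1)$, uniformly in the start.

If $\pi$ is the original probability of this event, the data processing inequality gives

$$(1-o(1))\ln(1/\pi)\le(v+o(1))/\eta+\ln2.$$

By the Markov property, $\mathbb E[\nu]\le n\eta\,e^{(v+o(1))/\eta}$. ∎

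## B Proof of Lemma 1

(a) Monotonicity is clear, and subadditivity follows by joining two families. By concavity, $1-e^{-cx}\ge c(1-e^{-x})$, so $F(cT)\ge c^2F(T)$. Multiplying all durations by $c$ gives the remaining claims.

(b) Since $F(T)\le T\operatorname{tr}H$, we have $\mathcal T(m)>0$. A family of total at most $x\mathcal T(m)$ has gain $cm$ for some $c<1$. By (a),

$$\mathcal T(m)\le x\mathcal T(m)+\mathcal T((1-c)m)\le\big(x+\sqrt{1-c}\,\big)\mathcal T(m).$$

Hence $c\le1-(1-x)^2$.

(c) For $x,y\in[0,1/2]$,

$$(x+y-xy)^2-x^2-y^2=xy(2-2x-2y+xy)\ge0.$$

Take $x=1-e^{-\lambda_jT_1}$ and $y=1-e^{-\lambda_jT_2}$. This shows that $F(T_1+T_2)\ge F(T_1)+F(T_2)$ whenever $T_1,T_2\le(\ln2)/\lambda_1$. Merge such pairs until at most one short duration remains. If more than $B$ durations remained, at least $B$ of them would exceed $(\ln2)/\lambda_1$. This contradicts the bound on the total.

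(d) Let $j$ attain $g=g(m)$, and put $T=j/g$. Then $T^2\sum_{l\ge j}\lambda_l^2=j$. Let $c=1-1/e$. If $\lambda_jT\le1$, the terms with $l\ge j$ give $F(T)\ge c^2j$. Otherwise the terms with $l\le j$ give the same bound. We can therefore use $\lceil m/(c^2j)\rceil\le4m/j$ copies of $T$, and $\mathcal T(m)\le4m/g$.

For the lower bound, we may shorten any duration with $F(T_l)>m$ until $F(T_l)=m$. Now let $s=F(T)\in(0,m]$ and $j=\lceil s/2\rceil\le m$. Then

$$s\le j-1+T^2\sum_{l\ge j}\lambda_l^2\le\frac s2+\frac{2T^2g^2}s.$$

So $F(T)\le2gT$. Summing over the family gives $\mathcal T(m)\ge m/(2g)$.

(e) A family of total $T$ has gain at most $T^2\|H\|_F^2$, which gives the lower bound. By concavity, $F(T)\ge(1-e^{-\lambda_1T})^2\|H\|_F^2/\lambda_1^2$. A single duration then gives the upper bound. ∎

## C Proof of Lemma 2

We use three standard facts (Vershynin, 2018). Below, $C$ denotes absolute constants, $G$ is a standard Gaussian $N\times d$ matrix, and $\gamma$ is a standard Gaussian vector in $\mathbb R^N$.

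1. *Chevet's inequality* (Theorem 8.7.1 there, applied to an ellipsoid). For bounded $K\subset\mathbb R^N$,
$$\mathbb E\sup_{w\in K}\|H^{1/2}G^\top w\|\le C\sqrt{\operatorname{tr}H}\,\sup_{w\in K}\|w\|+C\sqrt{\lambda_1}\,\mathbb E\sup_{w\in K}\langle w,\gamma\rangle.$$
2. *Gaussian concentration.* If $f_1,\dots,f_n$ are $\ell$-Lipschitz, then $\mathbb E\max_if_i(G)\le\max_i\mathbb Ef_i(G)+\ell\sqrt{2\ln n}$.
3. *Sub-Gaussian variables.* If $\mathbb Ee^{y^2/b^2}\le2$, then $\ln\mathbb Ee^{s(y-\mathbb Ey)}\le Cb^2s^2$ for all $s$.

**Step 1: From batches to weights.** Given a law $Q$ on batches, let $p_i=Q(i\in\mathcal B)/B$. Then $p$ is a probability vector, $p_i\le1/B$, and $\mathbb E_Q\bar z=Z^\top p$. Maclaurin's inequality gives $\mathbb E_U\prod_{i\in\mathcal B}(Np_i)\le1$. By the variational formula for relative entropy,

$$\mathrm{KL}(Q\|U)\ge\mathbb E_Q\sum_{i\in\mathcal B}\ln(Np_i)=B\,\mathrm{KL}(p).$$

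**Step 2: Light and heavy weights.** Let $\phi(x)=x\ln(Nx)-x+1/N\ge0$, and write $\Phi(\alpha)=\sum_i\phi(\alpha_i)$. Split $p=\alpha+\beta$, where $\alpha_i=\min\{p_i,1/M\}$. Since $\phi'\ge\ln(N/M)$ on $[1/M,\infty)$,

$$\mathrm{KL}(p)=\Phi(p)\ge\Phi(\alpha)+\ln(N/M)\sum_i\beta_i.$$

For a schedule with $S(Q)\le v$, we therefore have $\int\Phi(\alpha(t))\,dt\le v/B$, and

$$0\le\beta_i(t)\le\frac1B,\qquad B\sum_i\int_0^\infty\beta_i(t)\,dt\le T.\tag{6}$$

Call any measurable $\beta$ satisfying (6) *admissible*.

Let $\alpha^\circ$ be the projection of $\alpha$ on $\mathbf 1^\perp$, so that $Z^\top\alpha=Z^\top\alpha^\circ$. Let $K$ be the set of vectors $\alpha^\circ/\sqrt{\Phi(\alpha)}$, over all light parts $\alpha$, with $0/0=0$. Define two seminorms on $N\times d$ matrices:

$$X(Z)=\sup_{w\in K}\|H^{1/2}Z^\top w\|,\qquad Y(Z)=\sup_{\beta\text{ admissible}}\Big\|\int_0^\infty He^{-Ht}Z^\top\beta(t)\,dt\Big\|.$$

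Cauchy–Schwarz in each coordinate gives $\|\int He^{-Ht}y(t)\,dt\|^2\le\frac12\int\|H^{1/2}y(t)\|^2dt$. Hence

$$\rho(v)\le\sqrt{v/B}\;X(Z)+Y(Z).\tag{7}$$

**Step 3: Passing to a Gaussian matrix.** Let $\Pi$ be the projection on the given subspace. In the polar decomposition $\Pi G=WP$, the frame $W$ is uniform and independent of $P=(G^\top\Pi G)^{1/2}$. By rotation invariance, $\mathbb EP=\kappa I$ for a scalar $\kappa$. So $\mathbb E[G\mid W]=\kappa W$.

A uniformly chosen eigenvalue $\mu$ of the Wishart matrix $P^2$ has $\mathbb E\mu=N'$ and $\mathbb E\mu^2=N'(N'+d+1)$. By Hölder's inequality,

$$\kappa=\mathbb E\sqrt\mu\ge\frac{(\mathbb E\mu)^{3/2}}{(\mathbb E\mu^2)^{1/2}}=\frac{N'}{\sqrt{N'+d+1}}.$$

Jensen's inequality gives $\mathbb EX(Z)\le(\sqrt N/\kappa)\,\mathbb EX(G)$, and likewise for $Y$. This accounts for the prefactor in the lemma.

**Step 4: The light part.** On $[0,1/M]$ we have $\phi''\ge M$, and $\phi(1/N)=\phi'(1/N)=0$. Thus

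$$\|\alpha^\circ\|^2\le\|\alpha-\mathbf 1/N\|^2\le2\Phi(\alpha)/M.$$

So every $w\in K$ has $\|w\|\le\sqrt{2/M}$.

Write $\alpha=b\,p'$, where $p'$ is a probability vector and $0<b\le1$. Then $\alpha^\circ=b(p'-\mathbf 1/N)$, and

$$\Phi(\alpha)=b\,\mathrm{KL}(p')+b\ln b-b+1\ge b^2\,\mathrm{KL}(p').$$

Put $\Gamma=\frac1N\sum_ie^{\gamma_i^2/4}\ge1$, so that $\mathbb E\Gamma=\sqrt2$. By Jensen's inequality, $\frac1N\sum_ie^{\gamma_i^2/(4\Gamma)}\le\Gamma^{1/\Gamma}\le2$. Apply Fact 3 to the empirical law of the $\gamma_i$. Together with the variational formula, it gives

$$\langle p'-\mathbf 1/N,\gamma\rangle\le\inf_{s>0}\frac{\mathrm{KL}(p')+C\Gamma s^2}s\le C\sqrt{\Gamma\,\mathrm{KL}(p')}.$$

Therefore $\mathbb E\sup_{w\in K}\langle w,\gamma\rangle\le C$. By Fact 1 and $\operatorname{tr}H\le\lambda M$,

$$\mathbb EX(G)\le C\sqrt\lambda.\tag{8}$$

**Step 5: Discretizing the heavy part.** Divide time into cells of length $h=\varepsilon/\lambda$. For admissible $\beta$, let $\bar\beta$ be its average on each cell. Then $\bar\beta$ is admissible.

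The function $f(t)=\int_0^t(\beta-\bar\beta)$ vanishes at the cell endpoints, and $|f_i|\le h\bar\beta_i$. So $f/h$ is a difference of two admissible functions. Integration by parts gives

$$\Big\|\int_0^\infty He^{-Ht}G^\top(\beta-\bar\beta)\,dt\Big\|=\Big\|H\int_0^\infty He^{-Ht}G^\top f\,dt\Big\|\le2\varepsilon\,Y(G).$$

Let $t_*=\lceil N/\varepsilon\rceil h$. For $t\ge t_*$ we have $\|He^{-Ht}\|\le1/t\le\lambda/N$. So these times contribute at most $\frac{\lambda T}{BN}\|G\|_F$, whose mean is at most $\lambda T/B$.

Let $Y_0(G)$ be the supremum defining $Y(G)$, restricted to functions that are constant on cells and vanish after $t_*$. Since $Y(G)$ is finite, we can absorb the term $2\varepsilon Y(G)$ and obtain

$$(1-2\varepsilon)\,\mathbb EY(G)\le\mathbb EY_0(G)+\lambda T/B.\tag{9}$$

**Step 6: Counting heavy schedules.** For the functions in $Y_0$, the values of $B\beta_i$ on the cells range over the polytope

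$$\Big\{y\in[0,1]^J:\ \sum_cy_c\le T/h\Big\},\qquad J=N\lceil N/\varepsilon\rceil.$$

The norm is convex, so $Y_0$ is attained at a vertex. A vertex has at most one non-integer coordinate, and that coordinate equals the fractional part of $T/h$. Hence there are at most $(J+1)^{\lceil T/h\rceil}$ vertices.

Fix a vertex and let $T_i=B\int\beta_i$, so that $\sum_iT_i\le T$. The $j$-th coordinate of $\int He^{-Ht}G^\top\beta\,dt$ is $\sum_ia_{ij}G_{ij}$, where

$$0\le a_{ij}=\int_0^\infty\lambda_je^{-\lambda_jt}\beta_i(t)\,dt\le\frac{1-e^{-\lambda_jT_i}}B.$$

The last inequality holds because the kernel decreases and $\beta_i\le1/B$. The expected norm of this vector is therefore at most $(\sum_{i,j}a_{ij}^2)^{1/2}\le\sqrt{F^*(T)}/B$.

Put $x=\lambda T$. As a function of $G$, the norm has squared Lipschitz constant at most

$$\max_j\sum_ia_{ij}^2\le\frac1{B^2}\sum_i\min\{1,\lambda T_i\}^2\le\frac{\min\{x,x^2\}}{B^2}.$$

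Since $T/h=x/\varepsilon$ and $\min\{x,x^2\}\lceil x/\varepsilon\rceil\le2x^2/\varepsilon$, Fact 2 gives

$$\mathbb EY_0(G)\le\frac{\sqrt{F^*(T)}}B+\frac{2\lambda T}B\sqrt{\frac{\ln(J+1)}\varepsilon}.\tag{10}$$

Combining (7)–(10) with Step 3 proves the lemma. ∎

## D Proof of Lemma 3

Let $y_i\in\mathbb R^k$ consist of the first $k$ coordinates of $z_i$. Fix $R<R_1<R_2<\sqrt k$. Since $\frac1N\sum_i\|y_i\|^2=k$, the indices with $\|y_i\|\ge R_2$ contribute at least $k-R_2^2$ to this average.

Cover $\mathbb R^k$ by $J=J(k,R)$ cones of the form $\{y:\langle w,y\rangle\ge(R_1/R_2)\|y\|\}$, with $\|w\|=1$. For one of these cones, the set $A$ of indices with $y_i$ in the cone and $\|y_i\|\ge R_2$ satisfies

$$b:=\frac1N\sum_{i\in A}\|y_i\|^2\ge\frac{k-R_2^2}J.$$

Let $\mu$ be the probability vector supported on $A$ with $\mu_i$ proportional to $\|y_i\|$. Put $s=\sum_i\mu_i\|y_i\|\ge R_2$. Then $N\|\mu\|^2=s^2/b$. The mixture

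$$p=\Big(1-\frac{R_2}s\Big)\frac{\mathbf 1}N+\frac{R_2}s\,\mu$$

satisfies

$$\sum_ip_i\langle w,y_i\rangle\ge R_1,\qquad\mathrm{KL}(p)\le N\|p\|^2-1\le\frac{R_2^2}b\le C_{k,R}.$$

We turn $p$ into a law $Q$ on batches. Draw $B$ independent indices from $p$, keep the distinct ones, and complete the batch with uniformly chosen unused indices. For uniform $p$, this procedure gives $U$. By data processing, $\mathrm{KL}(Q\|U)\le B\,\mathrm{KL}(p)$.

The expected number of replaced draws is at most $B^2\|p\|^2/2$. Since $|\langle w,y_i\rangle|\le\sqrt N$, each replacement changes the batch average $\langle w,\bar y\rangle$ by at most $2\sqrt N/B$. Hence

$$\mathbb E_Q\langle w,\bar y\rangle\ge R_1-B\sqrt N\,\|p\|^2=R_1-o(1).$$

Choose $t_1$ with $(1-e^{-t_1})R_1>R$. Use the law $Q$ for $t<t_1/\lambda_k$ and $U$ afterwards. This schedule has steepness at most $C_{k,R}\,t_1B/\lambda_k$. The first $k$ coordinates of its endpoint have norm at least $(1-e^{-t_1})(R_1-o(1))$, which exceeds $R$ for large $N$. Theorem 1(b) completes the proof. ∎
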